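\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\CRLB}{\mathrm{CRLB}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Leb}{\mathrm{Leb}}

\title{Credit Scoring with Dynamic Networked Information:\\
A Proof by One Covariance Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the network-based credit scoring model of Li, Wang,
Djehiche and Hu. Their main result is that the posterior of a client's
score is Gaussian and obeys an explicit recursion, and that the
resulting recursive Bayes estimator has posterior variance below the
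Cram\'er--Rao lower bound. Firstly, we prove this in full, for both of
their scenarios at once, from a single covariance identity. No integral
is evaluated and no square is completed. Secondly, we examine their
special case of uniformly distributed scores, in which middle-class
clients are claimed to have no asymptotic bias and a mean square error
below the same bound. We show that this claim is false as stated. We
replace it by an exact formula for the first period, and by a theorem
for any fixed period in networks of bounded mean degree.
\end{abstract}

\section{Introduction}

Clients tend to form ties with others of similar creditworthiness, so a
lender can learn about a client from that client's neighbors.
\citet{Wei} quantify this effect in a static Gaussian model, and
\citet{Sewe} filter a time-varying credit quality using ego-network
data. \citet{Li} study a discrete-time model in which the network is
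formed anew in each period in response to the published scores. They
obtain a Bayesian filter (their Theorem~3.1) and a recursive Bayes
estimator (Theorem~4.1), and show that the posterior variance of the
latter is below the Cram\'er--Rao lower bound, or CRLB (Lemma~4.2 and
Theorem~4.4).

The original proofs, which are the only ones we know of, use a separate
induction on densities for each scenario. The density is propagated by
Gaussian convolution and multiplied by the likelihood, and the recursion
is identified by a comparison of coefficients that is left to the reader.
The variance bounds then come from iterating a Riccati inequality.

The proof given here rests on one observation: \emph{the error of the
updated score has the same covariance with each of the errors from which
it is averaged}. This gives the Gaussian form, the mean and the variance
together, in both scenarios. The variance bounds follow by monotonicity.
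Besides Bayes' rule, the argument needs only that uncorrelated jointly
Gaussian vectors are independent.

The ingredients are classical. Orthogonality of the error to the data is
the principle of \citet{Kalman}. An event with a Gaussian-shaped
probability is known to act as a Gaussian measurement; see \citet{Han}
in event-triggered estimation, and \citet{Wei} for the Gaussian link
probability in credit scoring. Elementary derivations of the general
Kalman filter are given by \citet{Pei}, through fusion of estimates, and
by \citet{Chiani}, through block least squares. We invoke none of these
results, and need neither matrices nor an optimization step.

One further statement of \citet{Li}, their Theorem~4.5 on uniformly
distributed scores, cannot be proved as stated because it is false. Its
proof treats the three-sigma approximation as an equality. We disprove
it and prove two corrected versions, neither of which is needed for the
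main result.

Section~\ref{s:model} fixes the model. The main result is proved in
Sections~\ref{s:filter} and~\ref{s:precision}. The uniform case is
treated in Section~\ref{s:special} and illustrated in
Section~\ref{s:example}, and Section~\ref{s:end} concludes.

\section{Mathematical model of credit scoring}\label{s:model}

\subsection{Network modeling}

There are $N$ clients, and the true score of client $i$ satisfies
\begin{equation}\label{e:model}
x_i(t)=a(t-1)x_i(t-1)+b(t-1)u_i(t-1)+w_i(t-1),
\end{equation}
where $a(t)\in(0,1]$, $b(t)$ and $u_i(t)$ are known, and
$w_i(t)\sim\mathcal N(0,Q_t)$ with $Q_t\ge0$. In period $t$ a score
$s_j(t)$ is published for each client $j$. Client $i$ meets $j\ne i$
with probability $\nu>0$, and after meeting links to $j$ with probability
$e^{-(x_i(t)-s_j(t))^2/2}$. These random choices are made independently.
We write $\mathcal N_i(t)$ for the set of clients to whom $i$ links, and
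$n_i(t)$ for its size.

\subsection{Problem formulation}

The two scenarios differ in what is published and observed.
\begin{enumerate}
\item \textbf{Risk prediction.} The published score is
$s_j(t)=y_j(t)=x_j(t)+v_j(t)$, where $v_j(t)\sim\mathcal N(0,R_t)$ and
$R_t>0$. Both $y_i(t)$ and the links of $i$ are used to estimate
$x_i(t)$. We put $r_t=1/R_t$.
\item \textbf{Recursive scoring.} The published score is the lender's
prediction $s_j(t)=\bar x_j(t)$, defined in \eqref{e:predict} below, and
only the links are used. We put $r_t=0$ and omit all terms containing
$y_i(t)$.
\end{enumerate}

The following conventions are those of \citet{Li}. Inference starts from
$x_i(0)\sim\mathcal N(\hat x_i(0),\hat P_i(0))$, and the initial state and
the noises are independent. Published scores of other clients are taken
as given, and only links that are present enter the likelihood. For
period $t\ge1$ the likelihood is therefore
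\begin{equation}\label{e:lik}
\ell_t(x)\ \propto\ e^{-r_t(y_i(t)-x)^2/2}
\prod_{j\in\mathcal N_i(t)}e^{-(s_j(t)-x)^2/2}.
\end{equation}
The \emph{posterior} of $x_i(t)$ is its law after the path
\eqref{e:model} is reweighted by $\prod_{\tau=1}^{t}\ell_\tau(x_i(\tau))$,
that is, after Bayes' rule is applied in each period. The
\emph{predictive law} omits the last factor. In Scenario~2 we have
$-(\log\ell_t)''=n_i(t)$, and the benchmark is
$\CRLB(x_i(t))=1/n_i(t)$, with $1/0=\infty$.

\section{Optimal Bayesian filtering}\label{s:filter}

Both scenarios are covered by the following statement.

\begin{theorem}\label{t:main}
For every $t\ge1$, the predictive law of $x_i(t)$ is
$\mathcal N(\bar x_i(t),\bar P_i(t))$ and its posterior is
$\mathcal N(\hat x_i(t),\hat P_i(t))$, where
\begin{gather}
\bar x_i(t)=a(t-1)\hat x_i(t-1)+b(t-1)u_i(t-1),\label{e:predict}\\
\bar P_i(t)=a(t-1)^2\hat P_i(t-1)+Q_{t-1},\qquad
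\hat P_i(t)=\frac{\bar P_i(t)}{1+(r_t+n_i(t))\bar P_i(t)},\label{e:var}\\
\hat x_i(t)=\bar x_i(t)+\hat P_i(t)\Big[r_t\big(y_i(t)-\bar x_i(t)\big)
+\sum_{j\in\mathcal N_i(t)}\big(s_j(t)-\bar x_i(t)\big)\Big].
\label{e:update}
\end{gather}
\end{theorem}

\begin{proof}
Fix the recorded data and drop the index $i$. Up to a constant,
\eqref{e:lik} is the likelihood of readings $z_k=x(t)+\varepsilon_k$,
$k\ge1$, with independent errors
$\varepsilon_k\sim\mathcal N(0,1/\lambda_k)$. Each neighbor supplies the
reading $s_j(t)$ with $\lambda_k=1$, and in Scenario~1 the reading $y(t)$
has $\lambda_k=r_t$. Proportional likelihoods give the same posterior.
We may thus work in the auxiliary model in which the number of readings
in each period is fixed and the readings are generated in this way.
There all variables are jointly Gaussian.

We claim that $e(t)=\hat x(t)-x(t)$ has law $\mathcal N(0,\hat P(t))$ and
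is independent of the readings up to time $t$. This holds at $t=0$. If
it holds at $t-1$, then
\[
\varepsilon_0:=\bar x(t)-x(t)=a(t-1)e(t-1)-w(t-1)
\sim\mathcal N(0,\bar P(t)),
\]
and $\varepsilon_0,\varepsilon_1,\dots$ are independent of each other and
of the earlier readings. Suppress $t$ and put
$\Lambda=\sum_{k\ge1}\lambda_k$. Since
$z_k-\bar x=\varepsilon_k-\varepsilon_0$, equation \eqref{e:update} reads
\begin{equation}\label{e:avg}
e=(1-\Lambda\hat P)\,\varepsilon_0
+\sum_{k\ge1}\lambda_k\hat P\,\varepsilon_k .
\end{equation}
By \eqref{e:var} we have $(1-\Lambda\hat P)\bar P=\hat P$, and hence
\begin{equation}\label{e:cov}
\operatorname{Cov}(e,\varepsilon_k)=\hat P\qquad\text{for every }k\ge0 .
\end{equation}
The weights in \eqref{e:avg} sum to one, so \eqref{e:cov} gives
$\operatorname{Var}e=\hat P$. It also shows that $e$ is uncorrelated with
each $\varepsilon_k-\varepsilon_0=z_k-\bar x$. Moreover, $e$ is centered
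and uncorrelated with the earlier readings, of which $\bar x$ is an
affine function. So $e$ is uncorrelated with all readings up to time
$t$, hence independent of them, and the claim follows.

The two asserted laws are now read off from $x=\bar x-\varepsilon_0$ and
$x=\hat x-e$. They hold at every value of the readings, including the
recorded one, because the readings have a positive density and both
these laws and Bayes' formula depend continuously on them.
\end{proof}

In Scenario~2 this is Theorem~4.1 of \citet{Li}. In Scenario~1 it is
their Theorem~3.1, whose gains are $K_{i,t}=\hat P_i(t)/R_t$ and
$H_{i,t}=\hat P_i(t)$. Their variance formula
$\hat P_i(t)=(1-K_{i,t}-n_i(t)H_{i,t})\bar P_i(t)$ is the case $k=0$ of
\eqref{e:cov}.

\section{Performance analysis of recursive scoring}

From here on we consider Scenario~2.

\subsection{Estimation precision}\label{s:precision}

The next statement contains Lemma~4.2 and Theorem~4.4 of \citet{Li}, and
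completes the main result.

\begin{theorem}\label{t:prec}
For every $t\ge1$ we have $\hat P_i(t)<\CRLB(x_i(t))$. If
$0\le Q_l\le Q_\tau\le Q_u$ for all $\tau$, then, with
$B_t=\hat P_i(0)+tQ_u$,
\[
P_l:=\frac{Q_l}{1+NQ_l}\ \le\ \hat P_i(t)\ \le\
\frac{B_t}{1+n_i(t)B_t}\ <\ \CRLB(x_i(t)).
\]
\end{theorem}

\begin{proof}
For $p,n\ge0$, the quantity $p/(1+np)$ increases with $p$, decreases with
$n$, is at most $p$, and is less than $1/n$. Since $a\le1$,
\eqref{e:var} gives $Q_l\le\bar P_i(t)\le B_t$. Now take $p=\bar P_i(t)$
and $n=n_i(t)\le N$.
\end{proof}

\begin{remark}
The geometric form of the upper bound used by \citet{Li} is also
available. Suppose that $\hat P_i(0)\ge P_l>0$, and put
$m_0^{-1}=\max_{\tau\le t}a(\tau)^2+Q_u/P_l$. Then
$\bar P_i(\tau)\le\hat P_i(\tau-1)/m_0$ for $1\le\tau\le t$, so
$\hat P_i(t)^{-1}\ge m_0^t\hat P_i(0)^{-1}
+\sum_{k=0}^{t-1}m_0^k\,n_i(t-k)$.
\end{remark}

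\subsection{A special case}\label{s:special}

The posterior variance need not equal the mean square error (MSE) of a
client with a given true score. We compare the two in the actual network
model, under the following assumption.

\begin{assumption}\label{a:unif}
The true scores are constant in time ($a=1$, $b=0$, $Q_t=0$), independent,
and uniform on $[0,M]$. The initial errors $e_j=\hat x_j(0)-x_j$ are
independent of each other and of the scores, with law $\mathcal N(0,P)$,
and $\hat P_j(0)=P>0$.
\end{assumption}

We condition throughout on $x_i=x\in[0,M]$. Theorem~4.5 of \citet{Li}
asserts that, for $x\in[3,M-3]$ and $N\to\infty$, the bias of
$\hat x_i(t)$ vanishes and its MSE is at most the CRLB.

Call $\bar x_j(\tau)-x$, for $j\in\mathcal N_i(\tau)$, an \emph{offset} of
period $\tau$. Iterating \eqref{e:var} and \eqref{e:update} gives
\begin{equation}\label{e:error}
\hat x_i(t)-x=\hat P\Big(\frac{e_i}{P}+\sum\xi\Big),\qquad
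\hat P=\hat P_i(t)=\Big(\frac1P+\sum_{\tau=1}^t n_\tau\Big)^{-1},
\end{equation}
where $n_\tau=n_i(\tau)$ and $\xi$ runs over the offsets of periods
$1,\dots,t$. The error is thus a convex combination of $e_i$ and the
offsets. Suppose that, given the degrees, these variables are
independent, $e_i$ keeps its law, and the offsets of period $\tau$ have
mean $\beta_\tau$ and second moment $1-\gamma_\tau$. Then, given the
degrees,
\begin{equation}\label{e:mse}
\Bias=\hat P\sum_\tau n_\tau\beta_\tau,\qquad
\MSE=\hat P+\Bias^2-\hat P^2\sum_\tau n_\tau(\beta_\tau^2+\gamma_\tau).
\end{equation}

Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and put
\[
d(z)=\min(z,M-z),\qquad \sigma^2=1+P,\qquad
F(z)=\int_0^M\varphi_\sigma(z-y)\,dy\qquad(z\in\mathbf R).
\]

\begin{theorem}[First period]\label{t:first}
Under Assumption~\ref{a:unif}, define
\[
\beta=\frac{\varphi_\sigma(x)-\varphi_\sigma(M-x)}{F(x)},\qquad
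\gamma=\frac{x\varphi_\sigma(x)+(M-x)\varphi_\sigma(M-x)}{\sigma^2F(x)} .
\]
Given $n_i(1)=n$, the estimator $\hat x_i(1)$ satisfies
\begin{equation}\label{e:first}
\Bias=n\hat P\beta,\qquad
\MSE=\hat P+n\hat P^2\big((n-1)\beta^2-\gamma\big).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] If $(n-1)|\beta|\le d(x)/\sigma^2$, then
$\MSE\le\hat P<\CRLB$.
\item[(ii)] If $N\to\infty$ with $\nu$ fixed, then the bias tends to
$\beta$, the MSE tends to $\beta^2$, and the CRLB tends to $0$ in
probability. Here $\beta\ne0$ unless $x=M/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The published scores $\bar x_j(1)=x_j+e_j$, $j\ne i$, are independent of
each other and of $e_i$, with a common law $\mu_0$. Given the degree, the
published scores of the neighbors are therefore independent, with law
proportional to $\varphi_1(z-x)\mu_0(dz)$. This measure has mass
$F(x)/M$. Differentiating the mass once and twice in $x$ gives
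\[
\E\xi=\frac{F'(x)}{F(x)}=\beta,\qquad
\E\xi^2-1=\frac{F''(x)}{F(x)}=-\gamma ,
\]
which is the computation behind Tweedie's formula \citep{Efron}. So
\eqref{e:first} follows from \eqref{e:mse}.

Part (i) holds because $\gamma\ge|\beta|\,d(x)/\sigma^2$. For (ii), the
degree is binomial with $N-1$ trials and a fixed positive success
probability, so it tends to infinity in probability. Bounded convergence
in \eqref{e:first} gives the limits. Finally,
$\varphi_\sigma(x)=\varphi_\sigma(M-x)$ only when $x=M/2$.
\end{proof}

By (ii), both assertions of Theorem~4.5 of \citet{Li} fail at $t=1$ for
every $x\in[3,M-3]$ other than $M/2$, however small $P$ is. Part (i)
suggests the repair: the distance to the boundary has to be large in
relation to the degree. The next result carries this out for any fixed
period, when the mean number of meetings stays bounded.

\begin{theorem}[Any fixed period]\label{t:all}
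Under Assumption~\ref{a:unif}, let $\nu=\kappa M/N$ with $\kappa>0$
fixed. Fix $t\ge1$ and condition on $n_i(\tau)=n_\tau$ for
$1\le\tau\le t$. There are constants $C$ and $d_0$, depending only on
$\kappa,P,t,n_1,\dots,n_t$, such that for all $M$ and all
$x\in[d_0,M-d_0]$ the estimator $\hat x_i(t)$ satisfies
\[
\Big|\lim_{N\to\infty}\Bias\Big|\le Ce^{-d(x)},\qquad
\lim_{N\to\infty}\MSE\le\hat P_i(t)+Ce^{-d(x)}<\CRLB(x_i(t)).
\]
\end{theorem}

\begin{proof}
Firstly, we pass to the limit by the usual local tree approximation
\citep[cf.][]{Aldous}. The value $\hat x_j(\tau)$ is determined by $x_j$,
$e_j$, the linking choices of $j$, and the values $\hat x_k(\tau'-1)$ of
the clients $k$ met by $j$ in periods $\tau'\le\tau$. Unfold this
dependence from $\hat x_i(t)$. The depth is at most $t$, and each client
meets $\mathrm{Bin}(N-1,\kappa M/N)$ uniformly chosen others per period,
independently of the scores. The expected number of clients visited is
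bounded in $N$, so the probability of visiting some client twice tends
to zero. Hence the unfolding converges in total variation to a tree with
independent $\mathrm{Poisson}(\kappa M)$ numbers of meetings and
independent pairs $(x_j,e_j)$.

Let $\mu_\tau$ be the law of $\hat x(\tau)$ at the root of this tree when
the root's true score is uniform. By Poisson thinning, for a root with
score $x$, the published scores of its neighbors in period $\tau$ form a
Poisson process with intensity
\begin{equation}\label{e:int}
\kappa\,e^{-(z-x)^2/2}\,M\mu_{\tau-1}(dz).
\end{equation}
These processes are independent of each other and of $e_i$. By
\eqref{e:error}, the fourth moment of the error is at most
$3P^2+t\kappa M\sup_\xi\xi^4e^{-\xi^2/2}$ for every $N$. The prescribed
degrees have positive limiting probability. So the conditional bias and
MSE converge, and their limits are given by \eqref{e:mse}.

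Secondly, we show that $M\mu_\tau$ is close to Lebesgue measure in the
interior. Put
\[
\Delta_\tau=M\mu_\tau-\Leb,\qquad
D_\tau=\int_{\mathbf R}e^{d(z)}\,|\Delta_\tau|(dz).
\]
We claim that $D_\tau$ is bounded independently of $M$. Let
$\mathcal L_x$ be the law of the root's error at time $\tau$. Let
$\mathcal L$ be the law obtained by putting $\Leb$ in place of
$M\mu_0,\dots,M\mu_{\tau-1}$ in \eqref{e:int}; it does not depend on $x$.
Couple the two families of Poisson processes through a common part whose
intensity is the minimum of the two. The remaining, unmatched offsets are
independent of the common part and of $e_i$. The expected sum of
$e^{|\xi|}$ over them is
\[
\eta(x)=\kappa\sum_{0\le k<\tau}\int
e^{|z-x|-(z-x)^2/2}\,|\Delta_k|(dz).
\]
The two errors agree unless there is an unmatched offset, an event of
probability at most $\eta(x)$. By \eqref{e:error}, each error $Y$
satisfies $e^{|Y|}\le e^{|e_i|}+\sum e^{|\xi|}$. With
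$A=\E e^{|e_i|}+\tau\kappa\int e^{|\xi|-\xi^2/2}d\xi$, it follows that
\[
\int e^{|y|}\mathcal L(dy)\le A,\qquad
\int e^{|y|}\,|\mathcal L_x-\mathcal L|(dy)\le(2A+1)\eta(x).
\]
Now $M\mu_\tau=\int_0^M\delta_x*\mathcal L_x\,dx$ and
$\Leb=\int_{\mathbf R}\delta_x*\mathcal L\,dx$. The function $d$ is
$1$-Lipschitz, and $e^{d}$ has integral $2$ outside $[0,M]$. Therefore
\[
D_\tau\le2A+(2A+1)\int_0^M e^{d(x)}\eta(x)\,dx
\le2A+(2A+1)\,\kappa\int e^{2|\xi|-\xi^2/2}d\xi\sum_{0\le k<\tau}D_k .
\]
The sum is empty for $\tau=0$, and the claim follows by induction.

Finally, for $m=0,1,2$,
\[
\Big|\int(z-x)^m\varphi_1(z-x)\,\Delta_{\tau-1}(dz)\Big|
\le e^{-d(x)}D_{\tau-1}\sup_\xi|\xi|^me^{|\xi|}\varphi_1(\xi).
\]
The corresponding integrals against $\Leb$ are $1$, $0$ and $1$.
Normalizing \eqref{e:int} shows that $\beta_\tau$ and $\gamma_\tau$ are
$O(e^{-d(x)})$ for large $d(x)$, uniformly in $M$. Insert this in
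\eqref{e:mse}. The gap $1/n_t-\hat P_i(t)$ is positive and independent of
$x$ and $M$, so a sufficiently large $d_0$ gives the strict inequality.
\end{proof}

\section{Numerical example}\label{s:example}

The formulas of Theorem~\ref{t:first} can be evaluated without
simulation. For $M=15$, $P=1$ and $x=3$ they give $\beta\approx0.030245$
and $\gamma\approx0.045368$. By \eqref{e:first}, the first-period MSE of a
client with $n\ge1$ neighbors is below the CRLB exactly when
\[
(n-1)\beta^2-\gamma<\frac{n+1}{n^2},
\]
that is, when $n\le67$. At $n=1000$ the MSE is about $1.87$ times the
CRLB.

\section{Discussion and conclusion}\label{s:end}

\subsection{Discussion}

Theorems~\ref{t:main} and~\ref{t:prec}, like the originals, concern the
likelihood \eqref{e:lik}, which leaves out absent links. That likelihood
treats a neighbor's published score as an unbiased reading. In the actual
network the reading is pulled toward the region where published scores
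are denser. Averaging over more neighbors reduces the noise but not this
pull, which is why a small bias eventually exceeds a vanishing bound. In
Theorem~\ref{t:all} the margin $d_0$ depends on the period and on the
degrees, and no uniformity in them is claimed.

\subsection{Conclusion}

The Bayesian filter and the recursive Bayes estimator of \citet{Li} both
follow from the identity \eqref{e:cov}, and their precision bounds follow
from the monotonicity of $p/(1+np)$. The claim about the mean square
error on the fixed interval $[3,M-3]$ is false, and
Theorems~\ref{t:first} and~\ref{t:all} give conditions under which the
mean square error does lie below the CRLB.

\begin{thebibliography}{9}

\bibitem[Aldous and Steele(2004)]{Aldous}
Aldous, D., Steele, J.M., 2004. The objective method: probabilistic
combinatorial optimization and local weak convergence. In:
\emph{Probability on Discrete Structures}. Springer, pp.~1--72.

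\bibitem[Chiani et~al.(2026)]{Chiani}
Chiani, M., Petris, G., Win, M.Z., 2026. A simple derivation of the
Kalman filter. arXiv:2609.02332.

\bibitem[Efron(2011)]{Efron}
Efron, B., 2011. Tweedie's formula and selection bias. \emph{Journal of
the American Statistical Association} 106, 1602--1614.

\bibitem[Han et~al.(2014)]{Han}
Han, D., Mo, Y., Wu, J., Weerakkody, S., Sinopoli, B., Shi, L., 2014.
Stochastic event-triggered sensor schedule for remote state estimation.
arXiv:1402.0599.

\bibitem[Kalman(1960)]{Kalman}
Kalman, R.E., 1960. A new approach to linear filtering and prediction
problems. \emph{Journal of Basic Engineering} 82, 35--45.

\bibitem[Li et~al.(2019)]{Li}
Li, Y., Wang, X., Djehiche, B., Hu, X., 2019. Credit scoring by
incorporating dynamic networked information. arXiv:1905.11795.

\bibitem[Pei et~al.(2017)]{Pei}
Pei, Y., Biswas, S., Fussell, D.S., Pingali, K., 2017. An elementary
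introduction to Kalman filtering. arXiv:1710.04055.

\bibitem[Sewe et~al.(2019)]{Sewe}
Sewe, S., Ngare, P., Weke, P., 2019. Credit scoring with ego-network
data. \emph{Journal of Applied Mathematics} 2019, Article 8350464.

\bibitem[Wei et~al.(2016)]{Wei}
Wei, Y., Yildirim, P., Van den Bulte, C., Dellarocas, C., 2016. Credit
scoring with social network data. \emph{Marketing Science} 35, 234--258.

\end{thebibliography}

\end{document}
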